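# Dimension-free rates for smooth monotone equilibrium problems in the sup norm via a learned Bregman distance

Claude

*Autonomous unpublished manuscript*

**Abstract** We study monotone equilibrium problems on closed convex subsets of the cube $[-1,1]^d$, measuring the regularity of the associated operator from $\ell_\infty$ to $\ell_1$. In this geometry the usual guarantees for a fixed Bregman distance grow polynomially with $d$. We give an extragradient algorithm that builds its distance as it runs and whose error bound is independent of $d$. After $N$ iterations the error is $O(N^{-1/2})$ for affine operators, and $O(N^{-\min\{\nu,1/2\}}\log^2N)$ for operators with a $\nu$-Hölder derivative. In the worst case over dimensions and feasible sets, and among deterministic methods that evaluate the operator at feasible points, the first rate is optimal up to a constant and the second up to logarithms. For affine operators the error is also $O(\sqrt{\log d}/N)$. A variant gives dimension-free polynomial rates, not claimed to be optimal, on subsets of the spectral-norm ball.

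**Keywords** Equilibrium problem, extragradient algorithm, Bregman distance, Grothendieck inequality, oracle complexity

**AMS 2010 subject classifications** 65K15, 90C33, 90C60, 46B28.

## 1. Introduction

Let $\mathcal S$ be a nonempty closed convex subset of the unit ball of a normed space $E$. We are concerned with the equilibrium problem

$$\text{find } v\in\mathcal S \text{ such that } B(v,t)\ge0,\quad \forall t\in\mathcal S. \tag{1}$$

Suppose that $B(v,v)=0$, that $B(v,\cdot)$ is convex and differentiable, and that $B$ is monotone, meaning $B(v,t)+B(t,v)\le0$. Put $A(v)=\nabla_tB(v,t)|_{t=v}$. Since $B(v,t)\ge\langle A(v),t-v\rangle$, the operator $A$ is monotone. Moreover $B(v,t)\ge-\operatorname{gap}(v)$ for all $t\in\mathcal S$, where

$$\operatorname{gap}(v):=\sup_{z\in\mathcal S}\langle A(v),v-z\rangle\ge 0.$$

Equality $\inf_tB(v,t)=-\operatorname{gap}(v)$ holds for variational inequalities, where $B(v,t)=\langle A(v),t-v\rangle$.

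Following Hieu et al. [8] and Eskandani and Raeisi [5], Zeghad [19] studied the iteration

$$t_m=\arg\min_{t\in\mathcal S}\big(\tau\varrho_mB(v_m,t)+D_\varphi(t,v_m)\big),\qquad v_{m+1}=\arg\min_{t\in\mathcal S}\big(\mu\varrho_mB(t_m,t)+D_\varphi(t,v_m)\big).$$

Its step size $\varrho_m$ adapts to the problem, but the kernel $\varphi$ is chosen beforehand. The experiments in [19] compare three kernels on a Nash–Cournot model over a box. For two of them the iteration count hardly changes with the number of firms, and for the third it grows. This suggests two questions. Can the distance be adapted, as the step size is? And can the number of iterations on a box be made independent of the dimension?

The known theory points to an obstruction. The bound of Nemirovski [10] for the Bregman extragradient method is proportional to the oscillation of a strongly convex kernel. A function that is $1$-strongly convex for the sup norm oscillates by at least $d/2$ on the cube. Uniformly convex kernels give the rate $N^{-2/p}$ in $\ell_p$ for $p\ge2$ [18], which degenerates as $p\to\infty$. Sherman [16] and Sidford and Tian [17] bypassed this barrier for special bilinear problems whose matrix is given. For smooth convex minimization it is bypassed by the conditional gradient method; see [6].

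In this paper we answer both questions for smooth monotone operators accessed only through their values. Let $L$ bound the $\ell_\infty\to\ell_1$ norm of $A'$ and, in the nonlinear case, its Hölder constant.

- One algorithm, which needs none of $L,\nu,N$, attains the rate $N^{-1/2}$ for affine operators. For $\nu$-Hölder derivatives it attains $N^{-\min\{\nu,1/2\}}$ up to logarithms in $N$. Neither bound involves $d$ (Theorem 3.1).
- Both exponents are optimal for deterministic methods with feasible queries, in the worst case over $d$ and $\mathcal S$ (Corollary 3.1). So smoothness helps up to $\nu=1/2$ and not beyond. In particular, affine problems, whose optimal rate in Hilbert space is $1/N$ [10, 13], are strictly harder here.
- Dimension-free polynomial rates also hold for the spectral norm (Theorem 3.2).

The lower bound $N^{-\nu}$ holds on the cube itself. The lower bound $N^{-1/2}$ uses a specially built polytope in dimension $\exp(O(N\log N))$, and we do not know whether it holds on the full cube. Unlike [19], we assume monotonicity rather than pseudomonotonicity.

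Several ingredients come from earlier work. Our weights combine the AdaGrad rule of Duchi et al. [3] with the movement-based rule of Ene et al. [4]. The smooth analysis in [4] assumes that one diagonal matrix dominates the operator everywhere, and its bound depends on $d$ through the initial weights. For an affine operator Grothendieck's theorem supplies such a matrix, and our affine upper bound follows quickly from this observation. For a nonlinear operator the matrix varies from point to point. We therefore evaluate $A$ at running averages, as in [1, 2, 12], so that $A'$ changes slowly along the run. The lower bounds use the resisting oracles of Nemirovski and Yudin [11], and the affine one starts from a tridiagonal chain, as in [13].

Section 2 fixes notation and recalls Grothendieck's inequalities. Section 3 contains the algorithm and the upper and lower bounds. Section 4 returns to the Nash–Cournot model, and Section 5 lists open questions.

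## 2. Preliminaries

We treat two spaces together.

- *Vector case:* $E=\mathbb R^d$ with the sup norm. Products, roots and inequalities are coordinatewise, and $\mathbf 1$ is the vector of ones.
- *Matrix case:* $E$ is the space of Hermitian $d\times d$ matrices with the spectral norm and $\langle x,y\rangle=\operatorname{tr}xy$. The order is the semidefinite order, and $\mathbf 1$ is the identity.

The dual norm $\|\cdot\|_*$ is the $\ell_1$ norm or the trace norm. For a linear map $P$ we write $\|P\|=\max_{\|x\|\le1}\|Px\|_*$. A weight $w\ge0$ defines

$$\|z\|_w^2=\langle w,z^2\rangle\le\|w\|_*\|z\|^2 .$$

For positive definite $w$, the Bregman distance of the kernel $\frac12\|\cdot\|_w^2$ is $\frac12\|t-v\|_w^2$. The letters $c,C$ denote positive absolute constants, and $a_+=\max\{a,0\}$.

**Definition 2.1**
Let $L>0$ and $0<\nu\le1$. The class $\mathcal A_\nu(L)$ consists of the $C^1$ maps $A:E\to E$ that are monotone on $\mathcal S$ and satisfy

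$$\|A'(x)\|\le L,\qquad\|A'(x)-A'(y)\|\le L\|x-y\|^\nu,\qquad\forall x,y\in\mathcal S.$$

Its affine members form the class $\mathcal A_{\rm aff}(L)$.

**Definition 2.2**
A *method with $N$ evaluations* knows $\mathcal S$ and the class. It receives $A(x^1),\dots,A(x^N)$ and returns $x^{N+1}$. Each $x^k\in\mathcal S$ is an arbitrary deterministic function of the earlier answers.

We shall use the following norm on $E^N$:

$$\Gamma(e_1,\dots,e_N)=\max\Big\{\sum_m\langle e_m,z_m\rangle:\ \Big\|\sum_mz_m^2\Big\|\le1\Big\}.$$

In the vector case it equals $\|(\sum_me_m^2)^{1/2}\|_1$.

**Lemma 2.1** (Grothendieck; Pisier [14] and Haagerup [7] for matrices; see [15])
Let $P:E\to E$ be linear, and let $K_G<1.79$ be the real Grothendieck constant.

(i) In the vector case there are probability vectors $\alpha,\alpha'$ with $|\langle Px,y\rangle|\le K_G\|P\|\,\|x\|_\alpha\|y\|_{\alpha'}$ for all $x,y$.

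(ii) In both cases $\Gamma(Pu_1,\dots,Pu_N)\le C_0\|P\|\,\|\sum_mu_m^2\|^{1/2}$, with an absolute constant $C_0$. In the vector case one may take $C_0=K_G$.

**Lemma 2.2** ([3])
For $a_1,\dots,a_N\ge0$, and with $0/0=0$, we have $\sum_ma_m(a_1+\dots+a_m)^{-1/2}\le2(\sum_ma_m)^{1/2}$.

## 3. Main results

**Algorithm 3.1** (extragradient algorithm with a learned Bregman distance)

**Initialization:** Choose $\kappa>0$ and $v_1=x_0\in\mathcal S$. Put $w_1=(\kappa/d)\mathbf 1$ and $m=1$.

**Step 1:** Define

$$\Phi_m(t)=mA\Big(\frac{(m-1)x_{m-1}+t}{m}\Big)-(m-1)A(x_{m-1}),$$

and compute

$$t_m=\arg\min_{t\in\mathcal S}\Big(\langle\Phi_m(v_m),t\rangle+\tfrac12\|t-v_m\|_{w_m}^2\Big).$$

**Step 2:** Compute

$$v_{m+1}=\arg\min_{t\in\mathcal S}\Big(\langle\Phi_m(t_m),t\rangle+\tfrac12\|t-v_m\|_{w_m}^2\Big),\qquad x_m=\frac{(m-1)x_{m-1}+t_m}{m}.$$

**Step 3:** Put $u_m=t_m-v_m$ and $e_m=\Phi_m(t_m)-\Phi_m(v_m)$. In the vector case let

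$$w_{m+1}=\big((1+u_m^2/8)\,w_m^2+e_m^2\big)^{1/2}. \tag{2}$$

In the matrix case, with a parameter $\eta>0$, let

$$w_{m+1}=w_m+\eta|e_m|. \tag{3}$$

Increase $m$ by one and return to Step 1.

**Remark 3.1**
Each iteration needs two new values of $A$, both at points of $\mathcal S$. If $A$ is affine, then $\Phi_m=A$. On a box, Steps 1 and 2 amount to clipping each coordinate.

### 3.1. Upper bounds

Fix $N\ge1$ and put

$$r_m=t_m-v_{m+1},\qquad\Gamma=\Gamma(e_1,\dots,e_N),\qquad\rho=\Big\|\sum_{m\le N}u_m^2\Big\|^{1/2},\qquad\Omega=\sum_{m\le N}\|u_m\|_{w_m}^2.$$

Note that $\|u_m\|,\|r_m\|\le2$, so $\rho\le2\sqrt N$.

**Lemma 3.1**
If $A$ is monotone on $\mathcal S$, then

$$N\operatorname{gap}(x_N)\le\sum_{m\le N}\Big(\langle e_m,r_m\rangle-\tfrac12\|r_m\|_{w_{m+1}}^2\Big)-\tfrac12\Omega+4\|w_{N+1}\|_*. \tag{4}$$

*Proof*
Write $A_m=A(x_m)$. Then $\Phi_m(t_m)=mA_m-(m-1)A_{m-1}$ and $t_m=mx_m-(m-1)x_{m-1}$. Expanding gives

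$$\langle\Phi_m(t_m),t_m\rangle=m\langle A_m,x_m\rangle-(m-1)\langle A_{m-1},x_{m-1}\rangle+m(m-1)\langle A_m-A_{m-1},x_m-x_{m-1}\rangle.$$

The last term is nonnegative, and $\sum_m\Phi_m(t_m)=NA_N$. Hence, for $z\in\mathcal S$,

$$N\langle A_N,x_N-z\rangle\le\sum_m\langle\Phi_m(t_m),t_m-z\rangle. \tag{5}$$

The optimality conditions in Steps 1 and 2 give

$$2\langle\Phi_m(v_m),r_m\rangle\le\|v_{m+1}-v_m\|_{w_m}^2-\|r_m\|_{w_m}^2-\|u_m\|_{w_m}^2,$$

$$2\langle\Phi_m(t_m),v_{m+1}-z\rangle\le\|z-v_m\|_{w_m}^2-\|z-v_{m+1}\|_{w_m}^2-\|v_{m+1}-v_m\|_{w_m}^2.$$

Therefore

$$\langle\Phi_m(t_m),t_m-z\rangle\le\langle e_m,r_m\rangle-\tfrac12\|r_m\|_{w_m}^2-\tfrac12\|u_m\|_{w_m}^2+\tfrac12\big(\|z-v_m\|_{w_m}^2-\|z-v_{m+1}\|_{w_m}^2\big).$$

The weights increase and $\operatorname{diam}\mathcal S\le2$, so the last term sums to at most $2\|w_N\|_*$. Replacing $\|r_m\|_{w_m}$ by $\|r_m\|_{w_{m+1}}$ costs at most $2\sum_m\|w_{m+1}-w_m\|_*\le2\|w_{N+1}\|_*$. Now use (5). □

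The next lemma takes the place of the Bregman Lipschitz-type condition of [19].

**Lemma 3.2**
If $A\in\mathcal A_{\rm aff}(L)$, then $\Gamma\le C_0L\rho$. If $A\in\mathcal A_\nu(L)$, then

$$\Gamma\le CL\log^2(2N)\,N^{1-\nu}\rho^{(2\nu-1)_+}. \tag{6}$$

*Proof*
The affine case is Lemma 2.1(ii). In general $e_m=J_mu_m$, where $J_m$ is the mean of $A'$ over the segment

$$\Big\{\frac{(m-1)x_{m-1}+t}{m}:t\in[v_m,t_m]\Big\}.$$

In particular $\|J_m\|\le L$.

Let $2^k\le l<m<2^{k+1}$. The $m$-th segment lies within $2(m-l+1)/m$ of $x_{l-1}$, and the $l$-th lies within $2/l$ of it. Hence

$$\|J_m-J_l\|\le6L\big((m-l)2^{-k}\big)^\nu.$$

For $m\in[2^k,2^{k+1})$ put $m_j=2^j\lfloor m/2^j\rfloor$. Then

$$J_m=J_{2^k}+\sum_{j<k}(J_{m_j}-J_{m_{j+1}}).$$

The $j$-th summand has norm at most $6L2^{(j-k)\nu}$. It is constant on each of the $2^{k-j}$ dyadic intervals of length $2^j$ in $[2^k,2^{k+1})$. On such an interval, intersected with $[1,N]$, we have $\|\sum u_m^2\|^{1/2}\le\min\{2^{1+j/2},\rho\}$.

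Apply Lemma 2.1(ii) on each interval and use the triangle inequality for $\Gamma$. Counting $J_{2^k}$ as the term $j=k$, we get

$$\Gamma\le6C_0L\sum_{0\le j\le k\le\log_2N}2^{(k-j)(1-\nu)}\min\{2^{1+j/2},\rho\}.$$

If $\nu\le1/2$, each term is at most $2N^{1-\nu}$. If $\nu>1/2$, the minimum is at most $(2^{1+j/2})^{2-2\nu}\rho^{2\nu-1}$, so each term is at most $2N^{1-\nu}\rho^{2\nu-1}$. This proves (6). □

**Theorem 3.1**
In the vector case, let $\ell=\log(2d(1+L/\kappa))$. For every $N\ge1$, Algorithm 3.1 satisfies the following.

(i) If $A\in\mathcal A_{\rm aff}(L)$, then

$$\operatorname{gap}(x_N)\le\frac{4\kappa+L\min\{33\sqrt N,\ C\sqrt\ell\}}{N}.$$

(ii) If $A\in\mathcal A_\nu(L)$, then

$$\operatorname{gap}(x_N)\le\frac{4\kappa}N+CL\log^2(2N)\,N^{-\nu}\,\min\{N,\ \ell+\log N\}^{(\nu-1/2)_+}.$$

*Proof*
By (2), $w_{m+1}^2\ge\sum_{l\le m}e_l^2$. Lemma 2.2 then gives $\sum_m\|e_m^2/w_{m+1}\|_1\le2\Gamma$. Each coordinate satisfies $er-\frac12wr^2\le e^2/(2w)$, so the sum in (4) is at most $\Gamma$. Also

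$$w_{m+1}-w_m=\frac{w_m^2u_m^2/8+e_m^2}{w_{m+1}+w_m}\le\frac{w_mu_m^2}{16}+\frac{e_m^2}{w_{m+1}},$$

whence $\|w_{N+1}\|_1\le\kappa+\Omega/16+2\Gamma$. Substituting in (4),

$$0\le N\operatorname{gap}(x_N)\le4\kappa+9\Gamma-\Omega/4. \tag{7}$$

It follows that $\Omega\le16\kappa+36\Gamma$, and so $\|w_{N+1}\|_1\le2\kappa+5\Gamma$.

Since $u_m^2\le4$, we have $1+u_m^2/8\ge\exp(u_m^2/10)$. Thus (2) gives $w_{N+1}\ge(\kappa/d)\exp(\sum_mu_m^2/20)$ in every coordinate. Consequently

$$\rho^2\le20\log\big(d(2+5\Gamma/\kappa)\big)\le20\big(\ell+\log(1+3\Gamma/L)\big). \tag{8}$$

In case (i), $\Gamma\le K_GL\rho$. With $\rho\le2\sqrt N$ this gives $9\Gamma\le33L\sqrt N$. With (8) it gives $(\Gamma/L)^2\le65(\ell+\log(1+3\Gamma/L))$, hence $\Gamma\le CL\sqrt\ell$.

In case (ii), insert the crude bound $\Gamma\le\sum_m\|e_m\|_*\le2LN$ in (8). This gives $\rho^2\le C\min\{N,\ell+\log N\}$, and we apply (6).

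In both cases (7) finishes the proof. □

For matrices the coordinatewise estimates are unavailable. Instead we compress each displacement $r_m$ away from the directions in which the algorithm later moves a lot.

**Theorem 3.2**
In the matrix case, fix $N$, let $\beta=\min\{\nu,1/2\}$ and take $\eta=N^{-\beta/2}$. If $A\in\mathcal A_\nu(L)$, then

$$\operatorname{gap}(x_N)\le4\kappa/N+CL\log^2(2N)\,N^{-\beta/2}.$$

If $A\in\mathcal A_{\rm aff}(L)$ and $\eta=N^{-1/4}$, then $\operatorname{gap}(x_N)\le4\kappa/N+CLN^{-1/4}$.

*Proof*
Put

$$R_m=\sum_{l=m}^Nr_l^2,\qquad Q_m=(\mathbf 1+\eta^2R_m)^{-1},\qquad z_m=Q_mr_mQ_m,$$

with $Q_{N+1}=\mathbf 1$. Since $\eta^2r_m^2=Q_m^{-1}-Q_{m+1}^{-1}$, we have

$$Q_{m+1}-Q_m-\eta^2Q_mr_m^2Q_m=(Q_{m+1}-Q_m)Q_{m+1}^{-1}(Q_{m+1}-Q_m)\ge0.$$

Also $z_m^2\le Q_mr_m^2Q_m$, because $Q_m^2\le\mathbf 1$. Telescoping gives $\sum_mz_m^2\le\eta^{-2}\mathbf 1$. Hence

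$$\sum_m\langle e_m,z_m\rangle\le\Gamma/\eta. \tag{9}$$

Next, $r_m-z_m=(\mathbf 1-Q_m)r_m+Q_mr_m(\mathbf 1-Q_m)$ and $(\mathbf 1-Q_m)^2\le\eta^2R_m/4$. Use $\|r_m\|\le2$, $\|e_m\|_*\le2L$ and the Cauchy–Schwarz inequality for the trace:

$$\begin{aligned}\langle e_m,r_m-z_m\rangle&\le4\|e_m(\mathbf 1-Q_m)\|_*\le4\Big(2L\,\big\langle|e_m|,(\mathbf 1-Q_m)^2\big\rangle\Big)^{1/2}\\&\le\eta\big(8L\langle|e_m|,R_m\rangle\big)^{1/2}\le\tfrac\eta2\langle|e_m|,R_m\rangle+4\eta L.\end{aligned}\tag{10}$$

By (3),

$$\sum_m\|r_m\|_{w_{m+1}}^2\ge\eta\sum_m\langle|e_m|,R_m\rangle,\qquad\|w_{N+1}\|_*\le\kappa+2\eta LN.$$

Inserting these bounds, (9) and (10) in (4), we obtain

$$N\operatorname{gap}(x_N)\le4\kappa+\Gamma/\eta+12\eta LN.$$

Lemma 3.2 and $\rho\le2\sqrt N$ give $\Gamma\le CL\log^2(2N)N^{1-\beta}$ in general, and $\Gamma\le CL\sqrt N$ in the affine case. Both claims follow. □

### 3.2. Lower bounds

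From now on we work in the vector case and identify vectors with linear functionals. We first record a standard Hilbert space completion, combined with Lemma 2.1.

**Lemma 3.3**
Let $V\subset\mathbb R^d$ be a subspace, and suppose that $\langle P_0x,x\rangle=0$ on $V$. Then there is a skew-symmetric matrix $P$ with $P=P_0$ on $V$ and $\|P\|\le6K_G\|P_0\|$.

*Proof*
Take $\alpha,\alpha'$ from Lemma 2.1(i) and let $w=(\alpha+\alpha'+\mathbf 1/d)/3$. This is a positive probability vector, and

$$|\langle P_0x,y\rangle|\le3K_G\|P_0\|\,\|x\|_w\|y\|_w.$$

Let $\Pi$ be the projection onto $V$ that is orthogonal for $\|\cdot\|_w$. Define $P$ by

$$\langle Px,y\rangle=\langle P_0\Pi x,y\rangle-\langle P_0\Pi y,x-\Pi x\rangle.$$

Then $P=P_0$ on $V$, and $\langle Px,x\rangle=\langle P_0\Pi x,\Pi x\rangle=0$ for every $x$. The norm bound follows from $\|\cdot\|_w\le\|\cdot\|$. □

**Theorem 3.3**
Let $N\ge1$ and $n=N+1$. There are $d\le2(4n^2)^{n+1}$ and a polytope $\mathcal S\subset[-1,1]^d$ with the following property. For every method with $N$ evaluations there is $A(x)=Px+q$, with $P$ skew-symmetric and $\|P\|\le L$, such that

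$$\operatorname{gap}(x^{N+1})\ge\frac{L}{80\sqrt{N+1}}.$$

*Proof*
We hide a chain of $n$ links along a path in a tree. Written directly, the chain has norm of order $n$. On $\mathcal S$, however, all its inputs can be read from one block of coordinates attached to the final leaf, and this lowers the norm to order $\sqrt n$. The answers never involve that block.

*The polytope.* Let $K\in[n^2+n,4n^2]$ be a power of two, and let $H$ be a $K\times K$ Hadamard matrix. Let $\mathcal T$ be the set of words of length at most $n$ in the letters $1,\dots,K$, including the empty word. For $p\in\mathbb R^{\mathcal T}$, let $s_\tau(p)$ be the sum of $p$ over all words beginning with $\tau$. Define $b^\tau(p)\in\mathbb R^K$ as follows.

- If $\tau$ has length less than $n$, then $b^\tau(p)=(s_{\tau i}(p))_{i\le K}$.
- If $\tau$ has length $n$ and prefixes $\tau_1,\dots,\tau_n$, then $b_j^\tau(p)=\frac13(s_{\tau_{j+1}}(p)-s_{\tau_{j-1}}(p))$ for $j\le n$. Terms with index $0$ or $n+1$ are omitted, and the other entries vanish.

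If $p$ is a probability vector, then $\|b^\tau(p)\|_1\le1$. For a leaf this holds because $1\ge s_{\tau_1}\ge\dots\ge s_{\tau_n}\ge0$.

Let $\Theta p=(Hb^\tau(p))_{\tau\in\mathcal T}\in\mathbb R^d$, where $d=K|\mathcal T|\le2K^{n+1}$. Let $V$ be the range of $\Theta$, and let $\mathcal S$ be the image of the probability vectors. Then $\mathcal S\subset[-1,1]^d$. For $x=(x_\tau)\in\mathbb R^d$ put $D^\tau x=H^{\mathsf T}x_\tau/K$. We have

$$D^\tau\Theta p=b^\tau(p),\qquad\|D^\tau x\|_2\le\|x\|. \tag{11}$$

*The answers.* Let $\tau_0$ be the empty word, and let $\mathbf e_1,\dots,\mathbf e_K$ be the standard basis of $\mathbb R^K$. For $k=1,\dots,n$, proceed as follows once $x^k$ has been produced.

Let $\Pi_k$ be the Euclidean projection onto the span of $D^{\tau_{k-1}}x^1,\dots,D^{\tau_{k-1}}x^k$. Its trace is at most $n$, so some diagonal entry $\lambda=(\Pi_k)_{ii}$ is at most $n/K$. Put

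$$\tau_k=\tau_{k-1}i,\qquad c_k=\frac{\Pi_k\mathbf e_i-\lambda\mathbf e_i}{1-\lambda},$$

$$h_k(x)=\langle c_k,D^{\tau_{k-1}}x\rangle,\qquad g_k(x)=\langle\mathbf e_i-c_k,D^{\tau_{k-1}}x\rangle.$$

The $i$-th entry of $c_k$ is zero, and $\|c_k\|_2^2=\lambda/(1-\lambda)\le1/n$. Moreover $\mathbf e_i-c_k$ is a multiple of $\mathbf e_i-\Pi_k\mathbf e_i$. By (11),

$$\|h_k\|_1\le n^{-1/2},\qquad\|g_k\|_1\le\sqrt2,\qquad g_k(x^l)=0\quad(l\le k). \tag{12}$$

With $g_0=g_{n+1}=h_0=h_{n+1}=0$, define on $V$

$$A_0(x)=-g_1+\sum_{j=1}^n\big(g_{j+1}(x)-g_{j-1}(x)\big)g_j.$$

By (12), the value $A_0(x^k)$ involves only $g_1,\dots,g_k$, whatever the later choices are. We answer the $k$-th query with $\gamma A_0(x^k)$, where $\gamma=L/(80\sqrt n)$.

*The operator.* For $x=\Theta p$ we have $g_j(x)=s_{\tau_j}(p)-h_j(x)$. So on $V$ the linear part of $A_0$ coincides with

$$P_0x=\sum_{j=1}^n\Big(3(D^{\tau_n}x)_j-h_{j+1}(x)+h_{j-1}(x)\Big)g_j .$$

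This formula is defined on all of $\mathbb R^d$. By (11), (12) and the Cauchy–Schwarz inequality,

$$\|P_0\|\le\sqrt2\,(3\sqrt n+2\sqrt n).$$

The formula for $A_0$ shows that $\langle P_0x,x\rangle=0$ on $V$. Lemma 3.3 provides a skew-symmetric $P_1$ with $P_1=P_0$ on $V$ and $\|P_1\|\le80\sqrt n$. The operator $A(x)=\gamma(P_1x-g_1)$ belongs to $\mathcal A_{\rm aff}(L)$ and reproduces all the answers.

*The gap.* Let $z\in\mathcal S$ be the image of the unit mass at $\tau_n$. Then $g_j(z)=1$ for all $j\le n$. For $x=x^n$ we have

$$\langle A_0(x),x\rangle=-g_1(x),\qquad\langle A_0(x),z\rangle=-1+g_n(x)-g_1(x).$$

Since $g_n(x^n)=0$, it follows that $\langle A(x),x-z\rangle=\gamma$. □

The second lower bound needs a nonlinear chain. It is a smoothed running maximum whose smoothing shrinks as the maximum approaches zero.

**Lemma 3.4**
For $n\ge2$ there is a monotone $C^1$ map $F:\mathbb R^n\to\mathbb R^n$ with the following properties.

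(a) $F_j(y)$ depends only on $y_1,\dots,y_j$. If $y_k=\dots=y_n=0$, then $F_j(y)=0$ for $j>k$.

(b) If $y_n=0$, then $\langle F(y),y+\mathbf 1\rangle\ge1/8$.

(c) For $y,\tilde y\in[-1,1]^n$,

$$\|F'(y)\|\le C\log^2n,\qquad\|F'(y)-F'(\tilde y)\|\le Cn\log^4n\,\|y-\tilde y\|.$$

*Proof*
Let $\delta=1/(4n)$ and $\psi(a)=\int_0^a\min\{1,b_+/\delta\}\,db$. Then $a_+-\delta/2\le\psi(a)\le a_+$.

Let $s=\lceil\log_2n\rceil$. Let $\xi$ take the values $2+k/s$, $|k|\le s$, with probabilities proportional to $2^{-|k|}$. Thus $1\le\xi\le3$ and $\mathbb E\xi=2$. Starting from $M_0=-1$, define

$$M_j=M_{j-1}+2\delta+\mathbb E\,\psi(\xi y_j-M_{j-1}),\qquad F_j(y)=\mathbb E\big[\xi\,\psi(\xi y_j-M_{j-1})\big].$$

With $\Delta_j=\mathbb E(\xi y_j-M_{j-1})_+$, we have

$$M_j\ge M_{j-1}+\Delta_j+\delta\ge2y_j+\delta. \tag{13}$$

If $y_k=0$, then $M_j>0$ for all $j\ge k$. This gives (a).

*Monotonicity and (b).* Tildes denote quantities at a second point $\tilde y$. Put

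$$X=\psi(\xi y_j-M_{j-1})-\psi(\xi\tilde y_j-\tilde M_{j-1}),\qquad\mu=M_{j-1}-\tilde M_{j-1}.$$

Since $\psi$ is nondecreasing and $1$-Lipschitz, $X\cdot(\xi(y_j-\tilde y_j)-\mu)\ge X^2$. Taking expectations,

$$(F_j-\tilde F_j)(y_j-\tilde y_j)\ge\mu\,\mathbb EX+(\mathbb EX)^2\ge\tfrac12\big((M_j-\tilde M_j)^2-\mu^2\big).$$

Summation gives

$$\langle F(y)-F(\tilde y),y-\tilde y\rangle\ge\tfrac12(M_n-\tilde M_n)^2.$$

For $\tilde y=-\mathbf 1$ we have $F(\tilde y)=0$ and $\tilde M_n=-1/2$. If $y_n=0$, then $M_n\ge0$, and (b) follows.

*Few links are active.* Let $y\in[-1,1]^n$ and $a_j=\mathbb P(\xi y_j>M_{j-1})$. We claim that

$$\sum_ja_j\le\Lambda:=C\log^2n. \tag{14}$$

Suppose first that $0<a_j<1$. Then $y_j\ne0$ and $|M_{j-1}|\le3|y_j|$. The largest atom of $\xi y_j$ has mass at most $1/n$. Every other atom is followed, at distance $|y_j|/s$, by an atom of at least half its mass. Markov's inequality therefore gives

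$$a_j\le\frac1n+2\,\mathbb P\Big(\xi y_j>M_{j-1}+\frac{|y_j|}s\Big)\le\frac1n+\frac{2s\Delta_j}{|y_j|}.$$

If instead $a_j=1$, then $\Delta_j=2y_j-M_{j-1}\ge|y_j|$, so $|M_{j-1}|\le3\Delta_j$. In all cases, by (13),

$$a_j\le\frac1n+6s\min\Big\{1,\frac{M_j-M_{j-1}}{|M_{j-1}|}\Big\},$$

where the minimum is read as $1$ when $M_{j-1}=0$.

The sequence $M_j$ lies in $[-1,4]$ and increases by at least $\delta$ at each step. If $M_j\le-\delta$, the minimum is at most $\log(|M_{j-1}|/|M_j|)$. If $M_{j-1}\ge\delta$, it is at most $\log_2(M_j/M_{j-1})$. At most three indices belong to neither case. The logarithms telescope to $O(\log n)$, which proves (14).

*Proof of (c).* Let $\|u\|\le1$ and $\theta_j=\psi'(\xi y_j-M_{j-1})\in[0,1]$, so that $\mathbb E\theta_j\le a_j$. The derivative $\mu_j$ of $M_j$ in the direction $u$ satisfies $\mu_0=0$, and

$$\mu_j=\mathbb E\big[(1-\theta_j)\mu_{j-1}+\theta_j\xi u_j\big],\qquad(F'(y)u)_j=\mathbb E\big[\xi\theta_j(\xi u_j-\mu_{j-1})\big].$$

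Hence $|\mu_j|\le3$ and $\|F'(y)\|\le18\Lambda$.

Let $h=\|y-\tilde y\|$. The bound on $\mu_j$ gives $|M_j-\tilde M_j|\le3h$, so $|\theta_j-\tilde\theta_j|\le6h/\delta$. This difference vanishes outside an event of probability at most $a_j+\tilde a_j$. Therefore

$$\sum_j\mathbb E|\theta_j-\tilde\theta_j|\le Z:=12\Lambda h/\delta.$$

The recursion for $\mu_j$ now gives $|\mu_j-\tilde\mu_j|\le6Z$. Finally,

$$\|F'(y)u-F'(\tilde y)u\|_1\le18Z+18\Lambda Z,$$

which is the second bound in (c). □

**Theorem 3.4**
Let $N\ge1$, $0<\nu\le1$, $d\ge(N+1)(N+2)$ and $\mathcal S=[-1,1]^d$. For every method with $N$ evaluations there is $A\in\mathcal A_\nu(L)$ such that

$$\operatorname{gap}(x^{N+1})\ge\frac{cL}{N^\nu\log^4(2N)}.$$

*Proof*
Let $n=N+1$ and choose $n$ disjoint blocks of $n+1$ coordinates. When $x^k$ is produced, choose $g_k$ supported in the $k$-th block, with $\|g_k\|_1=1$ and $g_k(x^l)=0$ for $l\le k$. Put

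$$Gx=(g_j(x))_{j\le n},\qquad A(x)=\gamma\,G^{\mathsf T}F(Gx),\qquad\gamma=\frac{cL}{n^\nu\log^4n}.$$

By Lemma 3.4(a), the value $A(x^k)$ is determined by $g_1,\dots,g_k$. So the answers can be given consistently.

The operator $A$ is monotone, $G$ is a contraction for the sup norms, and $G^{\mathsf T}$ is a contraction for the $\ell_1$ norms. By Lemma 3.4(c), with $h=\|y-\tilde y\|$,

$$\|F'(y)-F'(\tilde y)\|\le C\log^4n\,\min\{1,nh\}\le C\log^4n\,(nh)^\nu.$$

Thus $A\in\mathcal A_\nu(L)$ when $c$ is small enough.

Let $z$ equal $-\operatorname{sign}g_j$ on the $j$-th block and zero elsewhere. Then $Gz=-\mathbf 1$. Since $g_n(x^n)=0$, Lemma 3.4(b) gives $\langle A(x^n),x^n-z\rangle\ge\gamma/8$. □

For given $d$ and $\mathcal S\subset[-1,1]^d$, consider the smallest worst-case gap over $\mathcal A_\nu(1)$ that a method with $N$ evaluations can achieve. Let $\mathcal E_\nu(N)$ be its supremum over $d$ and $\mathcal S$. Define $\mathcal E_{\rm aff}(N)$ in the same way.

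**Corollary 3.1**
For $N\ge2$ and $0<\nu\le1$,

$$\frac c{\sqrt N}\le\mathcal E_{\rm aff}(N)\le\frac C{\sqrt N},\qquad\frac{c}{\log^4N}\le N^{\min\{\nu,1/2\}}\,\mathcal E_\nu(N)\le C\log^2N.$$

*Proof*
For the upper bounds, run $\lfloor N/2\rfloor$ iterations with $\kappa=1$ and apply Theorem 3.1. The lower bounds follow from Theorems 3.3 and 3.4, since $\mathcal A_{\rm aff}(1)\subset\mathcal A_\nu(1)$. □

**Remark 3.2**

- On a cube whose dimension is at least $(N+1)(N+2)$ and polynomial in $N$, Theorems 3.1(ii) and 3.4 show that the optimal exponent is $\nu$, for all $0<\nu\le1$. The saturation at $1/2$ therefore requires very large dimension.
- Taking $N$ of order $\log d/\log\log d$ in Theorem 3.3 shows that the factor $\sqrt{\log d}$ in Theorem 3.1(i) cannot be replaced by $o(\sqrt{\log d/\log\log d})$ uniformly in $N$.

## 4. An illustrative example

**Example 4.1**
The test problem in [19] is the Nash–Cournot model of [9]:

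$$B(v,t)=\langle Pv+Qt+q,\,t-v\rangle,\qquad v,t\in[-5,5]^d,$$

where $Q$ and $P-Q$ are symmetric positive semidefinite. Here $A(v)=(P+Q)v+q$. After the substitution $v=5x$, the constant is $L=25\|P+Q\|$.

Take $\kappa=L$ and $0<\varepsilon\le L$. By Theorem 3.1(i), Algorithm 3.1 finds $v$ with $B(v,t)\ge-\varepsilon$ for all feasible $t$ within

$$C\min\Big\{\frac{L^2}{\varepsilon^2},\ \frac L\varepsilon\sqrt{\log(2d)}\Big\}$$

iterations. For a given $L$, this number stays bounded however many firms there are.

The standard Euclidean bound is of order $d\,\|P+Q\|_{2\to2}/\varepsilon$. We always have $\|P+Q\|\le d\,\|P+Q\|_{2\to2}$. The two sides differ by a factor of order $d$ when the interaction is concentrated on a bounded number of firms, and the algorithm need not be told which firms these are.

## 5. Conclusions

Learning the Bregman distance removes the dimension from the complexity of smooth monotone equilibrium problems in the sup norm and in the spectral norm. In the sup norm, for deterministic methods with feasible queries and in the worst case over feasible sets, the optimal dimension-free exponent is $\min\{\nu,1/2\}$. Affine problems already force the value $1/2$.

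Three questions remain open.

1. Do affine problems on the full cube admit a dimension-free rate better than $N^{-1/2}$?
2. Can randomization improve the rates?
3. What is the affine exponent for the spectral norm? Theorem 3.2, together with Theorem 3.3 applied to diagonal matrices, places it between $1/4$ and $1/2$.
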